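# The efficient frontier for bounded substitutes with common factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean-variance portfolio selection problem for $n$ correlated assets with a budget constraint and arbitrary lower bounds. The assets are called substitutes if, in the absence of bounds, raising the expected return of one asset never raises the holding of another. Uncorrelated assets are substitutes, as are assets with nested sector risks. For substitutes we give the efficient portfolios explicitly and show that there are at most $2n-1$ parametric intervals. No other positive definite covariance matrix satisfies this bound for all expected returns and lower bounds. We then add $k$ common factors with arbitrary loadings. For $k=1$ there are at most $8n^2$ intervals, and this order is attained. For each fixed $k$ and rational data, the number of intervals is polynomial in the encoding length of the data. These bounds hold even though the space of the parameter and the factor exposures may contain exponentially many active sets.

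**Key words:** Parametric quadratic programming, mean-variance portfolio selection, efficient frontier, substitutes, factor models.

## 1 Introduction

Markowitz (1956) showed how to trace the Mean-Variance (M-V) efficient portfolios by parametric quadratic programming. With a budget constraint and lower bounds, the problem is

$$\min\{-t\mu'x+\tfrac12x'\Sigma x \mid l'x=d,\ x\ge e\}. \tag{1.1}$$

Here $\mu$ is the vector of expected returns of $n$ assets, $\Sigma$ is their covariance matrix, $l$ is a vector of ones, $e$ is the vector of lower bounds, and $t\ge0$ is a parameter. A prime denotes transposition, $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$.

For positive definite $\Sigma$, the solution $x(t)$ is continuous and piecewise affine. Put $t_0=0$ and let

$$0<t_1<\dots<t_{\nu-1} \tag{1.2}$$

be the values at which its slope changes. They divide $[0,\infty)$ into $\nu$ *parametric intervals*.

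Best and Hlouskova (2000, Theorem 2.1) solve (1.1) in closed form when $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, $\mu_1<\dots<\mu_n$ and

$$e_1\sigma_1\ge\dots\ge e_n\sigma_n,\qquad d>e_1\sigma_1(\sigma_1^{-1}+\dots+\sigma_n^{-1}). \tag{1.3}$$

In that case $\nu=n$, and the assets reach their bounds in the order $1,2,\dots,n-1$ and stay there.

Several other special structures have been analyzed. Elton, Gruber and Padberg (1978) trace the frontier by ranking rules, and Xu (2006) treats partially correlated assets. Cottle (1972) and Pang and Chandrasekaran (1985) give conditions for a parametric complementarity problem to have a monotone solution or to need at most $n$ pivots. Pang, Kaneko and Hallman (1979) apply such methods to portfolio selection. Without structure, a parametric quadratic program can have exponentially many intervals (Gärtner, Jaggi and Maria (2012), Mairal and Yu (2012)). Schmelzer and Hastie (2026) and Schmelzer (2026) discuss the connection with efficient frontiers.

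When $\Sigma$ is diagonal plus rank $k$, the assets above their bounds are selected by linear inequalities in a few variables. Gunther, Kercheval and Sowunmi (2026) prove this for the long-only minimum variance portfolio. For (1.1) the variables are $t$, the $k$ factor exposures and the budget multiplier, so counting the cells of a hyperplane arrangement gives $\nu=O(n^{k+2})$. This argument relies on the specific risks being uncorrelated.

This paper allows the specific risks to be correlated, provided that they are *substitutes* (Definition 2.1). The class contains all hierarchical sector models, however many sectors they have. No assumption like (1.3) is made.

In Section 2 we solve (1.1) explicitly for substitutes. We show that $\nu\le2n-1$, and that $\nu\le n$ if all assets start above their bounds. The argument adapts the least element theory of Cottle and Veinott (1972). We also show that each of these two bounds characterizes substitutes.

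Our main results concern $\Sigma=\Sigma_0+BB'$, where $\Sigma_0$ describes substitutes and $B$ is an arbitrary $(n,k)$ matrix. Counting cells now fails: already for $k=1$ there can be $2^{n-1}$ of them (Remark 4.1). Nevertheless, Section 3 shows that $\nu\le8n^2$ for $k=1$. Section 4 shows that, for every fixed $k$ and rational data, $\nu$ is polynomial in the encoding length. The latter conclusion also holds if the specific risks have nonnegative partial correlations, a condition studied for stock returns by Agrawal, Roy and Uhler (2022). Section 5 concludes.

## 2 Lower bounds and substitutes

The following assumption is in force throughout the paper.

**Assumption 2.1.** (a) $\Sigma$ is positive definite, (b) $\bar d=d-l'e>0$.

Let $X(q)$ solve (1.1) with $t\mu$ replaced by an arbitrary vector $q$, so that $x(t)=X(t\mu)$. It is characterized by the Karush-Kuhn-Tucker (KKT) conditions

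$$q-\Sigma x=ul-v,\quad l'x=d,\quad x\ge e,\quad v\ge0,\quad v'(x-e)=0. \tag{2.1}$$

Asset $i$ is *held* if $x_i>e_i$, and *degenerate* if $x_i=e_i$ and $v_i=0$. By Assumption 2.1(b), the set of held assets is never empty.

For a nonempty $S\subseteq[n]$, we first consider the problem

$$\min\{-q'x+\tfrac12x'\Sigma x\mid l'x=d,\ x_i=e_i \text{ for } i\notin S\}. \tag{2.2}$$

Let $\Sigma_S^{-1}$ be the inverse of the principal submatrix indexed by $S$, padded with zeros. The solution of (2.2) is

$$x^S(q)=e+\bar d\,\frac{\Sigma_S^{-1}l}{l'\Sigma_S^{-1}l}+P_S(q-\Sigma e),\qquad P_S=\Sigma_S^{-1}-\frac{\Sigma_S^{-1}ll'\Sigma_S^{-1}}{l'\Sigma_S^{-1}l}. \tag{2.3}$$

Let $v^S(q)$ be the multipliers of the constraints $x_i=e_i$, signed as in (2.1), with $v_i^S=0$ for $i\in S$. Since

$$q'P_Sq=\max\{2q'w-w'\Sigma w\mid l'w=0,\ w_i=0\text{ for }i\notin S\},$$

we have, in the semidefinite order,

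$$0\preceq P_S\preceq P_T\quad\text{for } S\subseteq T. \tag{2.4}$$

Write $P=P_{[n]}$. Its null space is spanned by $l$. The first two equations of (2.1) are equivalent to

$$x=x^{[n]}(q)+Pv. \tag{2.5}$$

**Definition 2.1.** The assets are *substitutes* under $\Sigma$ if $P_{ij}\le0$ for all $i\ne j$.

This is the usual gross substitutability of asset demands; see Blanchard and Plantes (1977).

*Example 2.1.* The assets are substitutes if $\Sigma^{-1}$ has nonpositive off-diagonal entries and $\Sigma^{-1}l>0$. These two properties are preserved by forming block diagonal matrices. By the Sherman-Morrison formula, they are also preserved by adding $c\,ll'$ with $c\ge0$. They therefore hold for

$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)+\sum_J c_J\,l_Jl_J',\qquad \sigma_i>0,\ c_J\ge0,$$

where $l_J$ is the indicator vector of sector $J$ and any two sectors are nested or disjoint. This fact is due to Martínez, Michon and San Martín (1994).

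The next lemma does not require substitutes.

**Lemma 2.1.** *The following hold.*

(a) *$X(q)$ and its multiplier vector $v(q)$ are continuous. If $S$ is the held set, then $X(q)=x^S(q)$.*

(b) *If the held set is the same at two values of $t$, then $x(t)$ is affine between them. The held set is constant in the interior of each parametric interval, and different intervals have different held sets.*

(c) *Fix $\Sigma$ and $\bar d$. The vectors $q-\Sigma e$ for which two assets are degenerate lie in a fixed finite union of affine subspaces of dimension at most $n-2$.*

*Proof:* (a) $X(q)$ is the projection of $\Sigma^{-1}q$ onto the feasible set in the norm defined by $\Sigma$, so it is continuous. Some asset is held, so $u=\max_i(q-\Sigma x)_i$ and $v$ is continuous. The last assertion follows from (2.1).

(b) A convex combination of two solutions of (2.1) with the same held set again satisfies (2.1). Also, a nonnegative affine function on an open interval is either positive throughout or zero throughout. These two facts give (b).

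(c) Put $z=x-e$, so that $q-\Sigma e=\Sigma z+ul-v$. For a held set $S$ and two degenerate assets, $z$, $u$ and $v$ range over affine spaces of dimensions $|S|-1$, $1$ and $n-|S|-2$. □

In terms of $z=x-e$, the problem depends on $\mu$ and $e$ only through the line $t\mu-\Sigma e$, once $\bar d$ is fixed. This line is arbitrary. In particular, the origin of $t$ can be moved by changing $e$.

For substitutes, each asset turns out to be held on a single interval of $t$. If all assets are held at $t=0$, they can therefore only drop out. To describe this case, put $S_1=[n]$, $\tau_0=0$ and

$$\tau_r=\min\left\{\frac{x_i^{S_r}(0)-e_i}{-(P_{S_r}\mu)_i}\ \middle|\ (P_{S_r}\mu)_i<0\right\}. \tag{2.6}$$

Obtain $S_{r+1}$ by deleting from $S_r$ the indices that attain the minimum. If the set in (2.6) is empty, put $\tau_r=\infty$ and stop.

**Theorem 2.1.** *If the assets are substitutes, then (a) and (b) hold for all $\mu$, $e$ and $d>l'e$.*

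(a) *Each asset is held on an interval of $t$, possibly empty, $\nu\le2n-1$, and*

$$x_i(t)=\max\Big\{e_i,\ \min_{S\ni i}x_i^S(t\mu)\Big\},\qquad i=1,\dots,n. \tag{2.7}$$

(b) *If every asset is held at $t=0$, then an asset that reaches its bound stays there, $\nu\le n$, and $x(t)=x^{S_r}(t\mu)$ on $[\tau_{r-1},\tau_r]$.*

*These bounds are best possible in the following sense.*

(c) *For every $\Sigma$ there are $\mu,e,d$ with $\nu\ge2n-1$.*

(d) *If the assets are not substitutes, there are $\mu,e,d$ with $\nu\ge2n+1$. There are also $\mu,e,d$ for which every asset is held at $t=0$, some asset returns from its bound, and $\nu\ge n+2$.*

The proof rests on the following lemma, which is also used in Sections 3 and 4.

**Lemma 2.2.** *For substitutes, $X_i(q)=\max\{e_i,\min_{S\ni i}x_i^S(q)\}$ for all $q$. Hence the set of $q$ for which asset $i$ is held is open and convex.*

*Proof:* Write $x=X(q)$. Let $S$ be nonempty, let $T$ be its complement, and put $w=v-v^S$. By (2.5), $x-x^S=Pw$. Since $w_S=v_S\ge0$ and $(Pw)_T=x_T-e_T\ge0$,

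$$P_{TT}w_T\ge-P_{TS}w_S\ge0 .$$

The matrix $P_{TT}$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Thus $w\ge0$.

Suppose that $i$ is held and $i\in S$. Then $w_i=0$, so $x_i-x_i^S=(Pw)_i\le0$. Equality holds when $S$ is the held set.

Suppose that $i$ is not held, and let $S$ consist of $i$ and the held assets. Then

$$0\le w'Pw=w_i(e_i-x_i^S).$$

If $w_i>0$, this gives $x_i^S\le e_i$. If $w_i=0$, it gives $Pw=0$ and so $x_i^S=e_i$. This proves the formula.

Asset $i$ is therefore held exactly when the affine inequalities $x_i^S(q)>e_i$ hold for all $S\ni i$. □

*Proof of Theorem 2.1:* Lemma 2.2 gives (2.7) and shows that each asset is held on an open interval of the real $t$-axis. These $n$ intervals cover the axis, so they have at most $2n-2$ finite endpoints. This proves (a).

In (b), all of these intervals contain $0$. The held set can then only shrink as $t$ increases from $0$, and (2.6) is the next value at which it does so.

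For (c), choose a line $t\mu-\Sigma e$ on which all assets are held at $t=0$. By Lemma 2.1(c), after a small perturbation the $\mu_i$ are distinct and at most one asset is degenerate at any $t$. Consecutive held sets then differ in one asset. If $i$ and $j$ are both held, then $t(\mu_i-\mu_j)=(\Sigma x)_i-(\Sigma x)_j$, which is bounded. Thus only one asset is held for large $|t|$, and there are at least $n-1$ changes on each side of $0$. Moving the origin to the left of all of them proves (c).

For (d), let $P_{ij}>0$ with $i\ne j$, and put $\gamma=P_{ij}/P_{ii}$. Since $Pl=0$, we have $n\ge3$. Take $\bar d=1$. By (2.3), $\hat z(t)=x^{[n]}(t\mu)-e$ can be made any affine function of $t$ with $l'\hat z=1$. Choose

$$\hat z_i=\varepsilon(2-t),\qquad \hat z_j=\varepsilon\gamma(1-t)/2,$$

with the remaining components equal to each other. For small $\varepsilon>0$, (2.5) gives the following solutions.

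- At $t=0$, all assets are held.
- At $t=3/2$, we have $v_j=\varepsilon\gamma/(4P_{jj})>0$, and all other assets are held.
- At $t=4$, we have $v_i=2\varepsilon/P_{ii}>0$, and all other assets are held. In particular, $x_j-e_j=\varepsilon\gamma/2$.

These three held sets survive the perturbation used for (c). Since asset $j$ returns, there are at least $n+1$ changes for $t>0$, and so $\nu\ge n+2$. There are at least $n-1$ more for $t<0$, so moving the origin gives $\nu\ge2n+1$. □

*Remark 2.1.* For uncorrelated assets, (2.1) gives $x_j-e_j=(t\mu_j-\sigma_je_j-u)_+/\sigma_j$. The sum of these terms decreases strictly in $u$ while it is positive. Hence, for arbitrary bounds, asset $i$ is held exactly when

$$\sum_{j=1}^n\frac{\big(t(\mu_j-\mu_i)+\sigma_ie_i-\sigma_je_j\big)_+}{\sigma_j}<\bar d .$$

Under (1.3) with increasing $\mu_i$ and $t\ge0$, only the terms with $j>i$ contribute. Solving for $t$ then gives the critical values (2.10) of Best and Hlouskova (2000).

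## 3 Lower bounds with one common factor

We now add common factors to a universe of substitutes.

**Assumption 3.1.** $\Sigma=\Sigma_0+BB'$, where $B$ is an $(n,k)$ matrix, $\Sigma_0$ is positive definite, and the assets are substitutes under $\Sigma_0$.

With one factor, an asset may return from its bound repeatedly. The next theorem follows by showing that it does so only $O(n)$ times.

**Theorem 3.1.** *Let Assumption 3.1 hold with $k=1$. Then $\nu\le8n^2$ for all $\mu$, $e$ and $d>l'e$. For every odd $n\ge3$, there is such a problem with $\nu\ge(n^2-1)/4$.*

We prepare the proof with two lemmas. They are stated for general $k$, because Section 4 needs them as well.

Write the points of $\mathbb R^{1+k}$ as $p=(t,y)$ and call $t$ the *time* of $p$. A vector is *vertical* if its $t$-component is zero.

**Definition 3.1.** A *system of order $k$ with $m$ sets* consists of open convex sets $D,K_1,\dots,K_m\subseteq\mathbb R^{1+k}$ and, for each $S\subseteq[m]$, a quadratic function $Q_S$ with Hessian $H_S$. The *pattern* of $p$ is $S(p)=\{j\mid p\in K_j\}$. We require that

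(i) $G(p)=\nabla Q_{S(p)}(p)$ is continuous on $D$,

(ii) $H_S\preceq H_T$ whenever $S\subseteq T$,

(iii) $a'H_Sa>0$ for all $S$ and all vertical $a\ne0$.

A point $p\in D$ is *stationary* if the $y$-components of $G(p)$ vanish. For $k=0$, every point of $D$ is stationary.

**Lemma 3.1.** *Under Assumption 3.1, there is a system of order $k$ with $n$ sets and $D=\mathbb R^{1+k}$ such that, for each $t$, the point $(t,B'x(t))$ is stationary and its pattern is the held set of $x(t)$.*

*Proof:* Let $X$, $x^S$ and $P_S$ refer to $\Sigma_0$, and put $q=t\mu-By$. Let $K_i$ be the set of $(t,y)$ for which $i$ is held in $X(q)$. It is open and convex by Lemma 2.2. Define $Q_\emptyset=\frac12y'y$ and, for nonempty $S$,

$$Q_S(t,y)=\tfrac12y'y+q'x^S(0)+\tfrac12q'P_Sq .$$

Then $G(t,y)=(\mu'X(q),\,y-B'X(q))$, which is continuous. Conditions (ii) and (iii) follow from (2.4). For $y=B'x(t)$, the KKT conditions of (1.1) state that $x(t)=X(q)$. □

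Let $\Omega$ be open and convex and let $a\ne0$ be vertical. We call a set $C$ *lower for $a$ in $\Omega$* if

$$p\in\Omega,\quad s>0,\quad p+sa\in C\cap\Omega\quad\Longrightarrow\quad p\in C .$$

**Lemma 3.2.** *In any system, $G$ is Lipschitz on $D$, and for vertical $a\neq0$ the function $\varphi=a'G$ is strictly increasing in the direction $a$. If every $K_j$ is lower for $a$ in an open convex set $\Omega\subseteq D$, then $\varphi$ is concave on $\Omega$.*

*Proof:* The pattern changes only finitely often along a segment. The first two assertions thus follow from (i) and (iii).

For each pair of distinct affine maps among the $\nabla Q_S$, choose a hyperplane containing all points at which they agree. These hyperplanes cut $\Omega$ into open cells. By continuity, all points $p$ of a cell have the same map $\nabla Q_{S(p)}$.

Let $p\in\Omega$ lie on exactly one of the hyperplanes, and orient its normal $\omega$ so that $\omega'a\ge0$. Let $H^+$ be the Hessian on the side to which $\omega$ points, and let $H^-$ be the Hessian on the other side. By (i), the symmetric matrix $H^+-H^-$ annihilates every vector orthogonal to $\omega$. Hence $H^+-H^-=-\kappa\omega\omega'$ for some scalar $\kappa$, and the gradient of $\varphi$ jumps by $-\kappa(\omega'a)\omega$.

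If $\omega'a=0$, there is no jump. If $\omega'a>0$, then $S(p+sa)\subseteq S(p-sa)$ for small $s>0$, so $\kappa\ge0$ by (ii). In both cases $\varphi$ is concave near $p$.

It follows that $\varphi$ is concave on every segment in $\Omega$ that avoids the pairwise intersections of the hyperplanes. By continuity it is concave on $\Omega$. □

*Proof of Theorem 3.1:* It suffices to prove the upper bound for a dense set of vectors $e$, with $\bar d$ fixed. To see this, choose an interior point in each parametric interval. The solution is not affine between any two of these points, and this remains true after a small change of $e$. Thus such a change cannot decrease $\nu$.

Use the system of Lemma 3.1. At a point of $\partial K_i$, asset $i$ is degenerate in the problem with matrix $\Sigma_0$. By Lemma 2.1(c), for almost every $e$ the sets $\partial K_i\cap\partial K_j$, $i\ne j$, are finite. We assume this.

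Write

$$K_i=\{(t,y)\mid t\in I_i,\ L_i(t)<y<U_i(t)\},$$

where $I_i$ is an open interval, $L_i$ is convex or identically $-\infty$, and $U_i$ is concave or identically $+\infty$. Let $\varphi$ be the $y$-component of $G$. It increases strictly in $y$ and vanishes at $y=B'x(t)$. Therefore asset $i$ is held at $t$ exactly when

$$t\in I_i,\qquad \varphi(t,U_i(t))>0,\qquad \varphi(t,L_i(t))<0, \tag{3.1}$$

where a condition with an infinite argument is omitted.

Suppose that $U_i$ is finite. For $j\ne i$, its graph meets the closure of the graph of $L_j$ in at most two points. Indeed, three zeros would force the convex function $L_j-U_i$ to vanish on an interval. Call the resulting values of $t$ exceptional. There are at most $2n-2$ of them.

For any other $t\in I_i$, a small box around $(t,U_i(t))$ meets none of the graphs of $L_1,\dots,L_n$. Every $K_j$ is then lower for $a=(0,1)$ in this box, so $\varphi$ is concave there by Lemma 3.2. Since $\varphi$ increases in $y$ and $U_i$ is concave, $\varphi(t,U_i(t))$ is concave near $t$.

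Thus the continuous function $\varphi(t,U_i(t))$ is concave on each of at most $2n-1$ subintervals of $I_i$. It is therefore positive on a union of at most $2n-1$ intervals. Replacing $y$ by $-y$ gives the same bound for the last condition in (3.1). Consequently asset $i$ is held on at most $4n-3$ intervals, and

$$\nu\le1+2n(4n-3)\le8n^2.$$

For the lower bound, let $n=2m+1$ and $\Sigma=\operatorname{diag}(\sigma)+\beta\beta'$. Put $z=x-e$ and $\alpha=-\Sigma e$, which can be chosen freely. The KKT conditions become

$$\sigma_iz_i=(t\mu_i+\alpha_i-\beta_i\eta-u)_+,\qquad \eta=\beta'z,\qquad l'z=\bar d .$$

Take $\bar d=2m^2+1$, $\kappa_0=1$ and $\kappa_i=2$ for $i\ge1$. For large $R$, use the following data.

| Assets | $\sigma$ | $\mu$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| first group, $i=0,\dots,m-1$ | $R$ | $R\kappa_i$ | $-R\kappa_i i$ | $(-1)^i$ |
| second group, $j=1,\dots,m$ | $R$ | $0$ | $j/(m+1)$ | $1$ |
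| last asset | $1/R$ | $0$ | $0$ | $0$ |

Let $t\in[0,m]$. We have $|\eta|\le\bar d$, and the last asset gives $u\ge-\bar d/R$. If $u\ge0$, then $l'z\le2m^2+O(1/R)<\bar d$, which is impossible. Hence, as $R\to\infty$, we have $u\to0$ and

$$\eta\to\sum_{i=0}^{m-1}(-1)^i\kappa_i(t-i)_+ .$$

This limit moves between $0$ and $1$ once in each of the $m$ unit intervals. There are $m(m+1)$ times at which it equals one of the numbers $(j+\frac12)/(m+1)$, $j=0,\dots,m$. For large $R$, no asset is degenerate at these times. The held assets of the first group identify the unit interval, and those of the second group identify $j$. Thus $\nu\ge m(m+1)=(n^2-1)/4$. □

## 4 Lower bounds with several common factors

We now allow any fixed number of factors. For $\nu\ge2$, define the *spread* of the values (1.2) by

$$\Delta=\frac{t_{\nu-1}}{\min_{1\le j\le\nu-1}(t_j-t_{j-1})}.$$

Constants written as $C_k$ or hidden in $O(\cdot)$ depend only on $k$.

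The plan is to cut $\mathbb R^{1+k}$ into a moderate number of convex pieces, in each of which all the sets $K_j$ are lower for a common direction. A piece may still contain many patterns. However, Lemma 3.2 allows one factor to be eliminated in it while keeping the sets $K_j$ convex.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\nu\ge2$.*

(a) *For all $\mu$, $e$ and $d>l'e$,*

$$\nu\le C_k\,n^{(k+2)^3}\,(\log_2 2\Delta)^k .$$

(b) *For fixed $k$ and rational $\Sigma,\mu,e,d$, the number $\nu$ is bounded by a polynomial in the binary encoding length of these data.*

(c) *Parts (a) and (b) remain true, with $k+1$ in place of $k$ in the bound, if the substitutes condition is replaced by the condition that $\Sigma_0^{-1}$ has nonpositive off-diagonal entries.*

The proof uses three lemmas. The first eliminates a factor. Given a vertical $a\ne0$, we change the $y$-coordinates linearly so that $p=(\bar p,s)$ and $a=(0,1)$. The time remains the first coordinate of $\bar p$. Let $\pi(p)=\bar p$.

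**Lemma 4.1.** *Consider a system of order $k\ge1$ with $m$ sets. Let $\Omega\subseteq D$ be open and convex, and let every $K_j$ be lower for $a$ in $\Omega$. Suppose that there is an affine function $\alpha$ with*

$$\inf\{s\mid(\bar p,s)\in\Omega\}=\alpha(\bar p)\quad\text{for all }\bar p\in\pi(\Omega).$$

*Then there is a system of order $k-1$ with $m+1$ sets in which, for every stationary $p\in\Omega$, the point $\bar p$ is stationary and has the same pattern as $p$.*

*Proof:* By Lemma 3.2, $G$ extends continuously to the closure of $\Omega$. Its last component $\varphi$ is concave and strictly increasing in $s$. Put $C=\{p\in\Omega\mid\varphi(p)>0\}$ and

$$\bar D=\pi(C),\qquad \bar K_j=\pi(C\cap K_j)\ \ (j\le m),\qquad \bar K_{m+1}=\{\bar p\in\bar D\mid\varphi(\bar p,\alpha(\bar p))>0\}.$$

All of these sets are open and convex. For $S\subseteq[m]$, define

$$\bar Q_S(\bar p)=\min_{s\in\mathbb R}Q_S(\bar p,s),\qquad \bar Q_{S\cup\{m+1\}}(\bar p)=Q_S(\bar p,\alpha(\bar p)).$$

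Their Hessian forms at $\xi$ are obtained from $(\xi,\eta)'H_S(\xi,\eta)$ by minimizing over $\eta$ and by setting $\eta=(\nabla\alpha)'\xi$, respectively. Both operations preserve order, and the first gives at most the second. Hence (ii) holds. So does (iii), because $(\xi,\eta)$ is vertical whenever $\xi$ is.

To verify (i), let $s^*(\bar p)=\inf\{s\mid(\bar p,s)\in C\}$. This is a finite convex function on the open set $\bar D$, so it is continuous. Put $p^*=(\bar p,s^*(\bar p))$ and $S=\{j\le m\mid\bar p\in\bar K_j\}$. Since the $K_j$ are lower sets, $S$ is the pattern of $(\bar p,s)$ for all $s$ slightly greater than $s^*$. By continuity, $G(p^*)=\nabla Q_S(p^*)$.

If $\bar p\in\bar K_{m+1}$, then $s^*=\alpha(\bar p)$. Otherwise $\varphi(p^*)=0$, so $s^*$ minimizes $Q_S(\bar p,\cdot)$. In either case, the gradient of the new quadratic function selected at $\bar p$ is

$$\bar G(\bar p)=\pi(G(p^*))+\varphi(p^*)\nabla\alpha ,$$

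which is continuous.

Finally, let $p\in\Omega$ be stationary. Then $\varphi(p)=0$, so $\bar p\in\bar D\setminus\bar K_{m+1}$ and $p^*=p$. Thus $\bar p$ is stationary. The $K_j$ are open lower sets, so the points slightly above $p$ have pattern $S(p)$. This is therefore the pattern of $\bar p$. □

The second lemma constructs the pieces. Let $C_1,\dots,C_m$ be bounded open convex subsets of $\mathbb R^{1+k}$. Each nonempty intersection of at most $k+1$ of them projects onto an interval of the $t$-axis. We call the endpoints of these intervals *critical times*. For a bounded open interval $I$, let $3I$ be the concentric open interval of three times the length.

**Lemma 4.2.** *Let $k\ge1$ and suppose that $3I$ contains no critical time. Then there are $O(m^{k+1})$ hyperplanes that cut $I\times\mathbb R^k$ into open cells with the following property. For each cell $\Omega$, there is a vertical $a\ne0$ for which all of $C_1,\dots,C_m$ are lower in $\Omega$.*

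*Proof:* We use a separation fact. If $r$ open convex sets have empty intersection, then there are at most $r$ hyperplanes such that each resulting open cell misses one of the sets. This is trivial if one of the sets is empty. Otherwise, treat the sets in turn. Discard a set if the others have empty intersection. If they do not, replace it by an open halfspace that contains it and misses their intersection. We end with halfspaces having empty intersection, and each cell lies outside one of them.

Fix a nonempty $J\subseteq[m]$ with $|J|\le k+1$, and put

$$K=(3I\times\mathbb R^k)\cap\bigcap_{j\in J}C_j .$$

Suppose that $K\ne\emptyset$. By the theorem of John (1948), there are affine coordinates in which the closure of $K$ contains the unit ball and lies in the concentric ball of radius $k+1$. In these coordinates, use $O(1)$ grid hyperplanes to divide $[-k-1,k+1]^{k+1}$ into *small cubes* of diameter less than $1/3$. Call the remaining cells of the grid *outer*. They miss $K$. If $K=\emptyset$, regard the whole space as a single outer cell.

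For each outer cell $O$, the sets $C_j\cap O\cap(3I\times\mathbb R^k)$, $j\in J$, have empty intersection. Add the hyperplanes given by the separation fact. Doing this for every $J$ uses $O(m^{k+1})$ hyperplanes.

Let $\Omega$ be a resulting cell of $I\times\mathbb R^k$. A *normal of $C_j$ in $\Omega$* is a nonzero linear functional whose maximum over the closure of $C_j$ is attained at a point of $\Omega$. We claim that any $k+1$ or fewer normals in $\Omega$ are positive on a common vertical vector.

Let $J$ index the sets to which these normals belong. The open cell $\Omega$ meets every $C_j$, $j\in J$, so it lies in a small cube for $J$. We use the coordinates and the Euclidean norm chosen for $J$. Take $p\in\Omega$, with time $\tau\in I$.

Since $3I$ contains no critical time, $K$ projects onto all of $3I$. Let $o$ be the center of the unit ball. Choose a point $b$ in the closure of $K$ whose time is an endpoint of $3I$, such that $\tau$ lies between the times of $o$ and $b$. The point $c=\theta o+(1-\theta)b$ with time $\tau$ has $\theta\ge1/3$. By convexity, the ball of radius $1/3$ around $c$ lies in the closure of $K$.

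Let $\psi$ be one of the normals, with maximum at $\tilde p\in\Omega$. Then

$$\psi(p)>\psi(\tilde p)-\|\psi\|/3\ge\psi(c).$$

So all of the normals are positive on the vertical vector $p-c$, which proves the claim.

Now restrict all normals in $\Omega$ to the $k$-dimensional space of vertical vectors. By the claim and Carathéodory's theorem, their convex hull does not contain $0$. Hence there is a vertical $a\ne0$ with $\psi(a)\ge0$ for every normal $\psi$ in $\Omega$.

Suppose that $p\in\Omega\setminus C_j$ and $p+sa\in\Omega\cap C_j$ with $s>0$. The segment between these points contains a boundary point of $C_j$. A normal $\psi$ at that point has $\psi(a)<0$, because $C_j$ is open. This contradiction completes the proof. □

**Lemma 4.3.** *Let $T\ge\delta>0$ and $\lambda=\log_2(2T/\delta)$. In a system of order $k$ with $m\ge1$ sets, let $Z$ be a set of stationary points with pairwise different patterns. Suppose that their times lie in $[0,T]$ and differ pairwise by at least $\delta$. Then*

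$$|Z|\le C_k\,m^{(k+2)^3}\lambda^k .$$

*Proof:* Let $f_k(m)$ be the largest possible $|Z|$ for systems with at most $m$ sets. For $k=0$ the sets are intervals, so $f_0(m)\le4m+1$.

Let $k\ge1$. We first note that any hyperplane contains at most $f_{k-1}(m)$ points of $Z$. A hyperplane on which $t$ is constant contains at most one. On any other hyperplane, one $y$-coordinate is an affine function of the remaining coordinates. Substituting it gives a system of order $k-1$ and preserves times, patterns and stationarity.

Replace $D$ by its intersection with a bounded open box containing $Z$. Consider the $m+1$ sets $D,K_1\cap D,\dots,K_m\cap D$, and put $h=(m+1)^{k+1}$. These sets have $O(h)$ critical times. We count $0$ as critical too.

At most $O(h)$ points of $Z$ have a time at distance less than $\delta/2$ from a critical time. For any other point, let $t$ be its time and let $\rho\in[\delta/2,T]$ be the distance from $t$ to the nearest critical time. Choose $r=2^i\delta/2$, with $i\ge0$ an integer, such that $r\le\rho<2r$. Let $c$ be an integer multiple of $r/4$ nearest to $t$.

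The interval $I=(c-r/4,c+r/4)$ contains $t$, and $3I\subset(t-r,t+r)$ contains no critical time. There are $O(\lambda)$ choices of $r$. Given $r$ and the nearest critical time, there are at most $18$ choices of $c$. Thus $O(h\lambda)$ such intervals cover the remaining times.

Fix one interval $I$. Apply Lemma 4.2 and add the hyperplanes bounding the box. We obtain $O(h)$ hyperplanes and $O(h^{k+1})$ cells. The hyperplanes contain at most $O(h)f_{k-1}(m)$ points of $Z$.

Let $\Omega$ be a cell that meets $D$, and let $a$ be its direction. The cell is a bounded polyhedron. Hence the lower endpoint of each of its fibres in the direction $a$ is $\max_i\alpha_i(\bar p)$, for a list of $O(h)$ distinct affine functions $\alpha_i$. Since $D$ is lower in $\Omega$, each nonempty fibre of $\Omega\cap D$ has the same lower endpoint. Lemma 4.1 therefore applies to each set

$$\{p\in\Omega\cap D\mid\alpha_i(\bar p)>\alpha_j(\bar p)\text{ for all }j\ne i\}.$$

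Each such set contains at most $f_{k-1}(m+1)$ points of $Z$. The rest of $\Omega\cap D$ lies in $O(h^2)$ hyperplanes $\alpha_i=\alpha_j$.

Summing over the intervals and cells gives

$$f_k(m)\le O(h\lambda)\,O(h^{k+1})\,O(h^2)\,f_{k-1}(m+1)=O\big(m^{(k+1)(k+4)}\lambda\big)\,f_{k-1}(m+1).$$

Since $(k+1)(k+4)+(k+1)^3\le(k+2)^3$, the lemma follows by induction. □

*Proof of Theorem 4.1:* (a) Take the midpoints of the $\nu-1$ bounded parametric intervals. By Lemmas 2.1(b) and 3.1, they give stationary points with pairwise different patterns. Apply Lemma 4.3 with $T=t_{\nu-1}$ and $\delta=\min_j(t_j-t_{j-1})$.

(b) Let $S$ be the held set on $(t_{j-1},t_j)$. The inequalities $x^S(t\mu)\ge e$ and $v^S(t\mu)\ge0$ hold on that interval. One of them fails just beyond $t_j$, since otherwise $x(t)$ would be affine across $t_j$. Thus $t_j$ is the root of a nonconstant affine function. Its coefficients come from the nonsingular KKT system of (2.2), formed with $\Sigma$. By Cramer's rule, $t_j$ is a rational number of polynomial encoding length. Hence $\log\Delta$ is polynomially bounded, and (a) applies.

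(c) Drop the budget constraint from the problem with matrix $\Sigma_0$. Then $P=\Sigma_0^{-1}$, and $P_S$ is the padded inverse of the principal submatrix of $\Sigma_0$ indexed by $S$. The set $S$ may now be empty, with $x^\emptyset=e$. Relation (2.4) and the proof of Lemma 2.2 remain valid.

Let $x_R(t)$ solve

$$\min\{-t\mu'x+\tfrac12x'\Sigma x+\tfrac R2(l'x-d)^2\mid x\ge e\}.$$

The penalty is an additional factor with loading vector $\sqrt R\,l$. Use the formula for $Q_S$ in Lemma 3.1 for all $S$, including $S=\emptyset$, and add the linear term $\sqrt R\,d\,y_{k+1}$. This gives a system of order $k+1$. In it, the point

$$\big(t,\ B'x_R(t),\ \sqrt R\,(l'x_R(t)-d)\big)$$

is stationary, and its pattern is the held set of $x_R(t)$.

By the convergence of the quadratic penalty method, $x_R(t)\to x(t)$ for each $t$ as $R\to\infty$. The function $x$ is not affine between any two of the midpoints used in (a). For large $R$, neither is $x_R$. As in Lemma 2.1(b), the held sets of $x_R$ at these midpoints are then pairwise different. Lemma 4.3 gives the bound of (a) with $k+1$ in place of $k$. The proof of (b) is unchanged. □

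*Remark 4.1.* Theorems 3.1 and 4.1 cannot be obtained by counting all patterns of the system in Lemma 3.1. For $k=1$ there can be $2^{n-1}$ of them. The example below uses repeated folding, an idea familiar from neural networks (Montúfar et al. (2014)).

Let $m=n-1$ and $(g_1,f_1)=(t,y)$. Define

$$v_j=(g_j)_+,\qquad g_{j+1}=2v_j+f_j-c_j,\qquad f_{j+1}=g_j+f_j .$$

Then $|g_j|=g_{j+1}-f_{j+1}+c_j$. For large $c_j$, each of finitely many given points $(g_{j+1},f_{j+1})$ thus has two preimages, with opposite signs of $g_j$. Choosing $c_{m-1},\dots,c_1$ in turn produces all $2^m$ strict sign patterns of $g=(g_1,\dots,g_m)$.

We have $g=b(t,y)+Av$, where $b$ is affine and $A\ge0$ is strictly lower triangular. So, at $2^m$ points, the nonnegative vectors $v$ and $(I-A)v-b$ are strictly complementary, with different supports.

Put $W=\operatorname{diag}(\varepsilon,\dots,\varepsilon^m)$ and $M=W-WA-A'W$. Since $W^{-1}M\to I-A$ as $\varepsilon\to0$, the same supports occur for $v$ and $Mv-Wb$ when $\varepsilon$ is small. Moreover, $Mr>0$ for the positive vector $r=(I-A)^{-1}l$.

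Let $R=\operatorname{diag}(r)$. Border $RMR$ with one row and column to obtain a symmetric matrix $P$ with $Pl=0$. This is the Laplacian of a connected graph, and it is the matrix $P$ of Definition 2.1 for $\Sigma_0=(P+ll')^{-1}$. By (2.3), we can choose $\mu$, $B$ and $e$ so that the first $m$ components of $x^{[n]}(t\mu-By)-e$ are $-RWb(t,y)$. For large $\bar d$, (2.5) with multipliers $(R^{-1}v,0)$ gives $2^{n-1}$ different held sets, each containing asset $n$.

## 5 Conclusion

We studied the efficient frontier under a budget constraint and arbitrary lower bounds. The explicit solution and the linear number of parametric intervals known for uncorrelated assets extend to substitutes, although the assets need no longer reach their bounds in the order of their expected returns. Substitutes are exactly the assets for which $\nu\le2n-1$ holds for all expected returns and bounds.

We then added common factors with arbitrary loadings. One factor raises the worst case to order $n^2$. For any fixed number of factors and rational data, $\nu$ remains polynomial in the encoding length. We do not claim that the exponent in Theorem 4.1 is optimal, and we do not know whether its logarithmic factor is needed for $k\ge2$.
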